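# The size of a typical error bound constant on smooth and proximally smooth manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best constant $\mu$ in the tangent error bound condition of Balashov and Tremba for the problem $\min_{x\in S}\big(f(x)-(a,x)\big)$, where $S$ is a compact manifold and $a$ is random. If $f$ has a Lipschitz Hessian, the probability that $\mu<t$ is $O(t\ln\frac1t)$, and this order is exact. On spheres and Stiefel manifolds the exact order is $t$. For $\alpha$-Hölder Hessians in dimension at least two, the optimal exponent of $t$ is $\frac{2\alpha}{1+\alpha}$ in general and $\min\{1,\frac{3\alpha}{1+\alpha}\}$ on the sphere. For Lipschitz gradients the probability still tends to zero uniformly in $f$, on any compact proximally smooth set. On every manifold of dimension at least two, however, this uniform decay is slower than any power of $t$.

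## 1. Introduction

Convexity is not available on a compact manifold, so convergence rates for the gradient projection algorithm (GPA) are usually derived from error bound conditions [2, 3, 4]. The constant in such a condition enters the rate, and sometimes the algorithm itself, but it is known only for special problems. We ask how large this constant is for a typical problem.

Consider the family of problems
$$\min_{x\in S} f_a(x),\qquad f_a(x)=f(x)-(a,x),\qquad S=\{x\in\mathbb R^n: g(x)=0\},\tag{1}$$
where $g:\mathbb R^n\to\mathbb R^m$ and $S$ is a compact manifold. The basic examples are the sphere and the Stiefel manifold $\{X: X^TX=I\}$. Let $\Omega_a$ be the set of stationary points of (1). Balashov and Tremba [1] introduced the *tangent error bound* (tEB) condition
$$\mu\,\rho(x,\Omega_a)\le \|P_{T_x}f_a'(x)\|\qquad\forall x\in S,\tag{2}$$
where $\rho$ is the distance and $P_{T_x}$ is the projector onto the tangent subspace. They use $\mu$ to decide when to switch from the GPA to the Newton method. They call (2) typical because it holds for every nondegenerate problem. Their constant comes from a compactness argument, which says nothing about its size.

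Almost all vectors $a$ give a nondegenerate problem [5]; see [6] for the semialgebraic case. These results are qualitative. Tail estimates for condition numbers are known when the ill-posed instances lie in an algebraic set [7]. Cortild and Cartis [8] recently studied random quadratic perturbations of convex and some structured nonconvex objectives.

The closest general tool is Yomdin's quantitative Sard theorem [9], which underlies the quantitative Morse theorem [10]. For an $\alpha$-Hölder Hessian, its covering argument bounds the probability that $\mu<t$ by $O(t^{\alpha/(1+\alpha)})$. This is $O(\sqrt t)$ under the assumptions of [1], and it gives nothing for Lipschitz gradients. We double this exponent and show that the new exponent is optimal.

There are three difficulties.

(i) Nondegeneracy does not control $\mu$. If $f_a'(u)=u^2-a$ near $u=0$ and $a<0$ is close to zero, the gradient is small although no stationary point is nearby.

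(ii) Inequality (2) can fail at any distance from $\Omega_a$, so infinitely many scales are involved.

(iii) With finite smoothness, the degenerate vectors $a$ need not form a hypersurface of bounded area.

Because of (i), we study the values that a map nearly attains but locally omits. This set can be much smaller than the neighborhood of the near-critical values, which resolves (iii). We handle (ii) by summation over dyadic scales or, for Lipschitz gradients, by a square function, in the spirit of Jones [11].

The main lower estimate comes from a planar function whose gradient omits many values very close to its range. The construction is self-similar, like those of Whitney [12] and Kaufman [13]. For recent topological results on gradient ranges see [14].

Section 2 contains the notation and reduces the question to one about maps. The results are stated in Section 3. All proofs are in the Appendix.

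## 2. Basic notation and tools

We write $[u,v]$ for a stacked column, $B_r(x)$ for a closed ball, $B_r=B_r(0)$, and $|E|$ for the outer Lebesgue measure.

The set $S$ in (1) is nonempty and compact, $1\le m<n$, the second derivative $g''$ is locally Lipschitz, and $\operatorname{rank}g'=m$ on $S$. Put $d=n-m$. We call $S$ *spherical* if it lies on a Euclidean sphere, as every Stiefel manifold does. We say that $S$ has a *flat piece* if it contains a nonempty open part of a $d$-dimensional affine subspace.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $S$, $g$ and $\alpha$, but never on $f$ or $t$. All estimates are asserted for $0<t<t_0$, where $t_0<1$ is a constant of the same kind. We abbreviate
$$\omega(t)=\exp\big(-C\sqrt{\ln(1/t)}\,\big).$$
This function tends to zero more slowly than any positive power of $t$.

### 2.1. The error bound constant

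Let $\mathcal F_0$ be the class of functions $f:\mathbb R^n\to\mathbb R$ with
$$\|f'(x)\|\le1,\qquad \|f'(x)-f'(y)\|\le\|x-y\|.$$
For $0<\alpha\le1$, let $\mathcal F_\alpha$ consist of those $f\in\mathcal F_0\cap\mathcal C^2$ for which $\|f''(x)-f''(y)\|\le\|x-y\|^\alpha$. Up to normalization, $\mathcal F_1$ is the class considered in [1].

**Definition 1.** Let $\mu(f,a)$ be the supremum of all $\mu\ge0$ satisfying (2). For $a$ uniformly distributed in $B_1$, put
$$\Phi_\alpha(t)=\sup_{f\in\mathcal F_\alpha}\mathsf P\{\mu(f,a)<t\}.$$

The set $\{a:\mu(f,a)<t\}$ is open, since $a\mapsto\rho(x,\Omega_a)$ is lower semicontinuous.

The definition extends to any compact proximally smooth set $S$ with normal cones $\mathcal N(S,x)$. In that case $\Omega_a=\{x\in S:-f_a'(x)\in\mathcal N(S,x)\}$, and the right-hand side of (2) is $\rho(-f_a'(x),\mathcal N(S,x))$.

### 2.2. Nearly attained values

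**Definition 2.** For a continuous map $F:B_5\subset\mathbb R^k\to\mathbb R^k$, let $G(F,t)$ be the set of $a\in\mathbb R^k$ such that
$$\|F(z)-a\|<tr,\qquad a\notin F(B_r(z))\tag{3}$$
for some $z\in B_1$ and $r\in(0,1]$.

This set increases with $t$, and
$$G(sF+b,\,st)=s\,G(F,t)+b\qquad(s>0,\ b\in\mathbb R^k).\tag{4}$$

Let $\sigma_1(z)\le\sigma_2(z)\le\dots$ be the singular values of $F'(z)$. For $0<\alpha\le1$ and $\kappa\in\{0,1\}$, we say that $F$ has *type* $(\alpha,\kappa)$ if $\|F'\|\le1$, $\|F'(y)-F'(z)\|\le\|y-z\|^\alpha$, and
$$|\{z\in B_5:\sigma_1(z)\le s\}|\le Cs^\kappa\qquad\forall s>0.\tag{5}$$
For $\kappa=0$, condition (5) is automatic.

The next two lemmas pass from problem (1) to maps and back.

**Lemma 1.** *Let $0\le\alpha\le1$ and $f\in\mathcal F_\alpha$. There are a constant $K$ independent of $f$ and at most $C$ maps $F_j:B_5\subset\mathbb R^n\to\mathbb R^n$, each 1-Lipschitz, such that*
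$$\{a\in B_1:\mu(f,a)<t\}\subset\bigcup_j K\,G(F_j,t).$$
*For $\alpha>0$ these maps have type $(\alpha,0)$, and type $(\alpha,1)$ if $S$ is spherical. For $\alpha=0$ the statement holds for any compact proximally smooth set.*

**Lemma 2.** *Let $k\le d$ and $0\le L\le1$, and let $h\in\mathcal C^\infty(\mathbb R^k)$ satisfy on $B_5$ the inequalities defining $\mathcal F_\alpha$. Suppose that $|G(h'+q,t)|\ge V$ for every $L$-Lipschitz map $q:B_5\to\mathbb R^k$ with $q(0)=0$. Then $\Phi_\alpha(t)\ge cVL^m$. If $S$ has a flat piece, then $\Phi_\alpha(t)\ge cV$.*

The proofs are in Sections 4.1 and 4.2.

### 2.3. Known results

**Vitali's lemma** [17]. A family of balls with bounded radii contains a countable disjoint subfamily whose five-fold dilates cover the union of the family.

**The maximal inequality** [17]. Let $\mathfrak m$ be a finite Borel measure on $\mathbb R^n$. The points $a$ with $\mathfrak m(B_s(a))\ge Ms^n$ for some $s>0$ form a set of measure at most $C\,\mathfrak m(\mathbb R^n)/M$.

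**Dorronsoro's inequality** [18]. For a compactly supported Lipschitz map $F$ on $\mathbb R^n$, put $\beta(y,s)^2=\min_A s^{-n-2}\int_{B_s(y)}\|F-A\|^2$, the minimum being over affine maps. Then
$$\int_{\mathbb R^n}\int_0^\infty\beta(y,s)^2\,\frac{ds}{s}\,dy\le C\int_{\mathbb R^n}\|F'\|^2.\tag{6}$$

**Proximally smooth sets** [15, 16]. Let $S$ be proximally smooth with constant $R$. The metric projection $P_S$ is single-valued and 2-Lipschitz on $\{y:\rho(y,S)\le R/2\}$. The cone $\mathcal N(S,x)$ is closed and convex, and $P_S(x+p)=x$ for $p\in\mathcal N(S,x)$, $\|p\|<R$.

## 3. Main results

### 3.1. Distribution of the error bound constant

**Theorem 1 (Lipschitz Hessian).** *For every manifold $S$,*
$$ct\le\Phi_1(t)\le Ct\ln(1/t).$$
*If $S$ is spherical, then $\Phi_1(t)\le Ct$. If $S$ has a flat piece, then $\Phi_1(t)\ge ct\ln(1/t)$.*

**Theorem 2 (Hölder Hessian).** *Let $0<\alpha<1$ and $d\ge2$.*

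*(a) For every manifold $S$ we have $\Phi_\alpha(t)\le Ct^{2\alpha/(1+\alpha)}$. If $S$ has a flat piece, then $\Phi_\alpha(t)\ge\omega(t)\,t^{2\alpha/(1+\alpha)}$.*

*(b) If $S$ is spherical, then*
$$ct\le\Phi_\alpha(t)\le C\cdot\begin{cases}t,&\alpha>1/2,\\ t\ln(1/t),&\alpha=1/2,\\ t^{3\alpha/(1+\alpha)},&\alpha<1/2.\end{cases}$$
*If $S$ is a sphere of dimension $n-1$, then also $\Phi_\alpha(t)\ge\omega(t)\,t^{3\alpha/(1+\alpha)}$.*

**Theorem 3 (Lipschitz gradient).** *For every manifold $S$ with $d\ge2$,*
$$\omega(t)\le\Phi_0(t)\le C\big(\ln(1/t)\big)^{-1/(n+3)}.$$
*The upper estimate holds for every compact proximally smooth set.*

Thus the tEB condition holds for almost all $a$ under the usual assumptions for the GPA alone. In this generality, however, no moment $\mathsf E\,\mu^{-p}$ with $p>0$ is bounded on the class of functions when $d\ge2$. On $\mathcal F_1$ these moments are bounded for all $p<1$.

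The same estimates hold on manifolds for the best constant $\nu$ in the *gradient* error bound of [1, 4]. There the right-hand side of (2) is replaced by $\gamma^{-1}\|x-P_S(x-\gamma f_a'(x))\|$, for all small $\gamma>0$. Indeed, letting $\gamma\to0$ gives $\nu\le\mu$, and the estimate in [1, Section 3.2] gives $\nu\ge\mu/(2+\mu)$ in our normalization.

The theorems determine the exponent of $t$ for all $\alpha\in[0,1]$ on spheres and on manifolds with a flat piece, for $d\ge2$. We do not know whether the factor $\omega$ in Theorem 2 can be removed, nor the exact order in Theorem 3. The dependence of the constants on $S$ and $n$ has not been optimized.

### 3.2. Estimates for maps

The theorems rest on three propositions, proved in Sections 4.3–4.5.

**Proposition 1.** *Let $n\ge2$, let $F:B_5\subset\mathbb R^n\to\mathbb R^n$ have type $(\alpha,\kappa)$, and put $\theta=\frac{(2+\kappa)\alpha}{1+\alpha}$. Then $|G(F,t)|$ is at most $Ct^\theta$ if $\theta<1$, at most $Ct\ln(1/t)$ if $\theta=1$, and at most $Ct$ if $\theta>1$.*

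**Proposition 2.** *If $F:B_5\subset\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz, then $|G(F,t)|\le C(\ln(1/t))^{-1/(n+3)}$.*

**Proposition 3.** *For every small $t$ and each of the following sets of data, there is a function $h$ with the properties required in Lemma 2:*

*(a) $0\le\alpha\le1$, $\;k=1$, $\;L=1/50$, $\;V=t$;*

*(b) $\alpha=1$, $\;k=1$, $\;L=0$, $\;V=ct\ln(1/t)$;*

*(c) $0\le\alpha\le1$, $\;k=2$, $\;L=\omega(t)\,t^{\alpha/(1+\alpha)}$, $\;V=\omega(t)\,t^{2\alpha/(1+\alpha)}$.*

### 3.3. Switching to the Newton method

For $x\in\Omega_a$ with Lagrange multiplier $\lambda$, consider the matrix
$$\begin{bmatrix}f''(x)+\sum_i\lambda_ig_i''(x)&g'(x)^T\\ g'(x)&0\end{bmatrix}.\tag{7}$$
The problem is *nondegenerate* if all these matrices are invertible. Let $\Gamma$ be the supremum of the norms of their inverses. The combined algorithm of [1, Theorem 3] leaves the GPA once $\|P_{T_x}f_a'(x)\|$ falls below a threshold of order $\min\{\mu/\Gamma,\Gamma^{-2}\}$. Both unknown quantities can now be estimated in advance.

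**Corollary 1.** *Let $f\in\mathcal F_1$ and let $\delta>0$ be small. With probability at least $1-\delta$, problem (1) is nondegenerate and*
$$\mu(f,a)\ge c\delta/\ln(1/\delta),\qquad\Gamma\le C/\delta.$$
*If $S$ is spherical, the same holds with $\mu(f,a)\ge c\delta$ and $\Gamma\le C/\sqrt\delta$.*

The resulting threshold is $c\delta^2/\ln(1/\delta)$ in general and $c\delta^{3/2}$ on a Stiefel manifold. It does not depend on $f$.

## 4. Appendix: proofs

### 4.1. Proof of Lemma 1

Choose finitely many parametrizations $\varphi_j:B_5\subset\mathbb R^d\to S$, with injective derivatives and Lipschitz second derivatives, such that the sets $\varphi_j(B_{1/2})$ cover $S$. Put $\Lambda=4\max_S\|(g'g'^T)^{-1}g'\|$ and
$$F_j(u,\lambda)=K^{-1}\big(f'(x)+\Lambda g'(x)^T\lambda\big),\qquad x=\varphi_j(u).$$
Take $K$ larger than $\operatorname{diam}S$ and than twice the Lipschitz constants of the $\varphi_j$. Increasing $K$ independently of $f$, we make each $F_j$ 1-Lipschitz and, for $\alpha>0$, of type $(\alpha,0)$.

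Let $a\in B_1$ and $\|P_{T_x}f_a'(x)\|<t\rho(x,\Omega_a)$. Write $x=\varphi_j(u)$ with $\|u\|\le1/2$, and put
$$\lambda=-\Lambda^{-1}(g'g'^T)^{-1}g'f_a'(x),\qquad z=[u,\lambda]\in B_1,\qquad r=\rho(x,\Omega_a)/K\in(0,1].$$
Then $KF_j(z)-a=P_{T_x}f_a'(x)$, so $\|F_j(z)-a/K\|<tr$. Suppose that $F_j(\tilde u,\tilde\lambda)=a/K$ at a point of $B_r(z)$. Then $\varphi_j(\tilde u)$ is a stationary point within distance $\rho(x,\Omega_a)/2$ of $x$, which is impossible. Hence $a/K\in G(F_j,t)$.

*Spherical manifolds.* Put $J=\varphi_j'(u)$ and $M=f''+\Lambda\sum_i\lambda_ig_i''$. Then
$$KF_j'(z)[\xi,\eta]=MJ\xi+\Lambda g'^T\eta.\tag{8}$$
It suffices to check (5) for small $s$. Let (8) have norm at most $Ks$ for a unit vector $[\xi,\eta]$. Since $\|g'^T\eta\|\ge c\|\eta\|$, we have $\|\xi\|\ge c$. Since $g'J=0$, we also have $\|J^TMJ\xi\|\le Cs$. Therefore the symmetric matrix
$$H(u,\lambda)=(J^TJ)^{-1/2}J^TMJ\,(J^TJ)^{-1/2}$$
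has an eigenvalue in $[-Cs,Cs]$.

Let $x_0$ be the center of the sphere. The vector $x-x_0$ is normal to $S$, so $x-x_0=g'(x)^T\lambda^0(x)$ for a bounded nonvanishing $\mathcal C^1$ function $\lambda^0$ on $S$. Differentiating in $u$ and multiplying by $J^T$ gives $J^TJ=J^T\big(\sum_i\lambda^0_ig_i''\big)J$. Hence
$$H(u,\lambda+\tau\lambda^0/\Lambda)=H(u,\lambda)+\tau I.$$
For fixed $u$, each line parallel to $\lambda^0$ therefore meets the set in (5) in length at most $Cs$. Fubini's theorem gives (5) with $\kappa=1$.

*Proximally smooth sets.* On $\{y:\rho(y,S)\le R/2\}$ define the Lipschitz map
$$F(y)=f'(P_Sy)+\tfrac8R\,(y-P_Sy).$$
If $F(y)=a$, then $P_Sy\in\Omega_a$. Given $x\in S$ and $a\in B_1$, let $p$ be the projection of $-f_a'(x)$ onto $\mathcal N(S,x)$, so that $\|p\|\le2$. The point $y=x+Rp/8$ satisfies
$$\rho(y,S)\le R/4,\qquad P_Sy=x,\qquad \|F(y)-a\|=\rho(-f_a'(x),\mathcal N(S,x)).$$
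Cover $\{y:\rho(y,S)\le R/4\}$ by finitely many balls $B_{R/20}(y_j)$ with centers in this set. The first part of the proof now applies to $F_j(z)=K^{-1}F(y_j+Rz/20)$, with $P_S(y_j+Rz/20)$ in place of $\varphi_j(u)$. ∎

### 4.2. Proof of Lemma 2

The function $\Phi_\alpha$ is invariant under rigid motions of $S$. Put the origin at a point of $S$ and represent $S$ locally as a graph over its tangent subspace. After rescaling by a small fixed $\varrho>0$ and cutting off the graph function, $S$ coincides in $B_{5\varrho}$ with the surface
$$x(u,v)=\varrho\,[u,v,w(u,v)],\qquad u\in\mathbb R^k,\quad v\in\mathbb R^{d-k}.$$
Here $w\in\mathcal C^2(\mathbb R^d,\mathbb R^m)$, $w(0)=0$, and $\|w'\|,\|w''\|\le1$ everywhere. On a flat piece we take $w=0$.

Fix a smooth function $\zeta$ that equals 1 on $B_4$ and is supported in $B_5$. For $y=[u,v,y'']\in\mathbb R^n$ put
$$f(\varrho y)=c_0\varrho\,\zeta(y)\big(h(u)-h(0)+\tfrac12\|v\|^2\big).$$
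Then $f\in\mathcal F_\alpha$ for a small constant $c_0\le\min\{\varrho,1/3\}$ independent of $h$.

Let $a=c_0[b,b',b'']$ with $\|b'\|\le1/2$ and $\|b''\|\le L/4$. In the flat case we allow $\|b''\|\le1/4$. Inside $B_{4\varrho}$, the gradient of $f_a(x(u,v))/(c_0\varrho)$ with respect to $[u,v]$ equals
$$\big[\,h'(u)-b-w_u^Tb'',\;\; v-b'-w_v^Tb''\,\big].\tag{9}$$
By the contraction principle, the second component has a unique zero $v=v(u)$. The function $v(\cdot)$ is 1-Lipschitz and $\|v(u)\|\le1$. Hence $q(u)=-w_u(u,v(u))^Tb''$ is $L$-Lipschitz and $\|q\|\le1/4$. By the assumption and (4), $|G(h'+q,t)|\ge V$.

Let $b\in G(h'+q,t)$, with $u\in B_1$ and $r$ as in (3). Then $\|b\|\le9/4$, so $\|a\|\le3c_0\le1$. Put $x=x(u,v(u))\in B_{2\varrho}$. All singular values of the derivative of $x(\cdot,\cdot)$ are at least $\varrho$, so (9) gives
$$\|P_{T_x}f_a'(x)\|<c_0tr\le t\varrho r.$$
A stationary point in $B_{\varrho r}(x)$ would have the form $x(\tilde u,v(\tilde u))$ with $\tilde u\in B_r(u)$ and $(h'+q)(\tilde u)=b$. This contradicts (3). Thus $\rho(x,\Omega_a)\ge\varrho r$ and $\mu(f,a)<t$. Integration over $b'$ and $b''$ proves both estimates. ∎

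### 4.3. Proof of Proposition 1

We start with a local statement. If the derivative degenerates in only one direction, then the nearby omitted values lie in a thin layer.

**Lemma 3.** *Let $\|F'(w)\|\le1$, $\sigma=\sigma_2(w)>0$, and $\|F'-F'(w)\|\le\sigma/2$ on $B_{6\ell}(w)$. If $\eta\le\sigma\ell/2$, then*
$$\big|\{a\notin F(B_{6\ell}(w)):\ \rho(a,F(B_\ell(w)))\le\eta\}\big|\le C\eta\,\sigma\,\ell^{n-1}.$$

*Proof.* After isometries of the domain and the range, we may assume that $w=0$, $F(0)=0$ and $F'(0)=\operatorname{diag}(\sigma_1,D)$, where $D=\operatorname{diag}(\sigma_2,\dots,\sigma_n)$. Write points as $[s,v]\in\mathbb R\times\mathbb R^{n-1}$ and $F=[F_1,\widehat F]$. On $B_{6\ell}$, the map $\psi(s,v)=D^{-1}\widehat F(s,v)-v$ is $\frac12$-Lipschitz, and $F_1$ is $\frac\sigma2$-Lipschitz in $v$.

If $\|D^{-1}b\|\le2\ell$ and $|s|\le\ell$, then $v\mapsto D^{-1}b-\psi(s,v)$ is a contraction of $B_{5\ell}$ into itself. Its fixed point $v_b(s)$ is continuous in $s$ and satisfies $\widehat F(s,v_b(s))=b$. Hence $I_b=\{F_1(s,v_b(s)):|s|\le\ell\}$ is a segment, and $I_b\times\{b\}\subset F(B_{6\ell})$.

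Let $a=[a_1,b]$ belong to the set in question, with $\|F(s,v)-a\|\le\eta$ and $[s,v]\in B_\ell$. Then $\|D^{-1}b\|\le\frac32\ell+\eta/\sigma\le2\ell$, and
$$\|v-v_b(s)\|\le2\|D^{-1}(\widehat F(s,v)-b)\|\le2\eta/\sigma.$$
Therefore $\rho(a_1,I_b)\le2\eta$, while $a_1\notin I_b$. For each $b$, such numbers $a_1$ fill a set of length at most $4\eta$. The admissible $b$ fill an ellipsoid of volume at most $C\sigma\ell^{n-1}$. It remains to apply Fubini's theorem. ∎

*Proof of Proposition 1.*

**Step 1: a near-critical point.** We use the standard argument of Ekeland [19]. Let $a$ satisfy (3) with $z$ and $r_1$, and let $w$ minimize $\|F(y)-a\|+2t\|y-z\|$ over $B_{r_1}(z)$. The minimum is less than $tr_1$, so $\|w-z\|<r_1/2$ and $0<\|F(w)-a\|<tr_1$.

The gradient of $\|F(\cdot)-a\|$ at $w$ is $F'(w)^Te$ for a unit vector $e$. By minimality its norm is at most $2t$. Choosing a power of two $r\in(r_1/4,r_1/2]$, we obtain
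$$w\in B_2,\qquad\sigma_1(w)\le2t,\qquad\|F(w)-a\|\le4tr,\qquad a\notin F(B_r(w)).\tag{10}$$

**Step 2: Yomdin's covering.** Let $0<h\le1$, $i\in\{1,2\}$, and $Z=\{w\in B_2:\sigma_i(w)\le64h^\alpha\}$. We claim that
$$|\{a:\rho(a,F(Z))\le4h^{1+\alpha}\}|\le Ch^{(i+\kappa)\alpha}.\tag{11}$$
Take a maximal $h$-separated set $\{w_j\}\subset Z$. On the nonoverlapping balls $B_{h/2}(w_j)$ we have $\sigma_1\le65h^\alpha$. By (5), there are at most $Ch^{\kappa\alpha-n}$ of them.

The set $F(B_h(w_j))$ lies within $h^{1+\alpha}$ of the ellipsoid $F(w_j)+F'(w_j)B_h$. Its $4h^{1+\alpha}$-neighborhood therefore fits in a box with $i$ edges of length $Ch^{1+\alpha}$ and $n-i$ edges of length $Ch$. This proves (11). Taking $i=1$, $\kappa=0$ and $h=t^{1/(1+\alpha)}$ already gives the estimate $Ct^{\alpha/(1+\alpha)}$ mentioned in the Introduction.

Put $r_0=t^{1/\alpha}$. By (11) with $i=1$ and $h=r_0$, all the values $a$ satisfying (10) with $r\le r_0$ form a set of measure at most $Ct$.

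Now fix a power of two $r\in(r_0,1/2]$ and put $h=(tr)^{1/(1+\alpha)}$, so that $r_0\le h\le r$. By (11) with $i=2$, the values satisfying (10) with $\sigma_2(w)\le64h^\alpha$ form a set of measure at most $C(tr)^\theta$.

**Step 3: one degenerate direction.** For the same $r$, it remains to consider the points
$$w\in Z_r=\{w\in B_2:\sigma_1(w)\le2t,\ \sigma_2(w)>64h^\alpha\}.$$
For such points put
$$\ell(w)=\tfrac18\min\{r,(\sigma_2(w)/2)^{1/\alpha}\}\ge h/8.$$
Lemma 3 applies at $w$ with $\ell=\ell(w)$ and $\eta=4tr=4h^{1+\alpha}$.

By Vitali's lemma there are points $w_j\in Z_r$, with $\ell_j=\ell(w_j)$, such that the balls $B_{\ell_j/5}(w_j)$ are disjoint and the balls $B_{\ell_j}(w_j)$ cover $Z_r$. If $w\in B_{\ell_j}(w_j)$, then $B_{6\ell_j}(w_j)\subset B_r(w)$. So the values satisfying (10) with $w\in Z_r$ form a set of measure at most
$$Ctr\sum_j\sigma_2(w_j)\,\ell_j^{\,n-1}.\tag{12}$$

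Since $t\le h^\alpha\le(8\ell_j)^\alpha$, we have $\sigma_1\le C\ell_j^\alpha$ on $B_{\ell_j/5}(w_j)$. By (5),
$$\sum_{j:\ \ell_j\le s}\ell_j^{\,n}\le Cs^{\kappa\alpha}.$$
Hence the terms of (12) with $\ell_j=r/8$ contribute at most $Ctr^{\kappa\alpha}$. For the other terms $\sigma_2(w_j)=2(8\ell_j)^\alpha$. Grouping them by $s/2<\ell_j\le s$, we bound their contribution by
$$Ctr\sum_s s^{(1+\kappa)\alpha-1}=Ctr\sum_s s^{(1+\alpha)(\theta-1)},$$
where $s$ runs over the powers of two in $[h/8,1]$. This is at most $C(tr)^\theta$ if $\theta<1$, at most $Ctr\ln(1/t)$ if $\theta=1$, and at most $Ctr$ if $\theta>1$.

**Step 4: summation over $r$.** All the bounds form geometric series in $r$, except $Ctr^{\kappa\alpha}$ when $\kappa=0$. There are at most $C\ln(1/t)$ values of $r$, so these terms sum to at most $Ct\ln(1/t)$. Since $\kappa=0$ implies $\theta\le1$, this is within the asserted bound. ∎

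### 4.4. Proof of Proposition 2

By (4) we may assume that $F(0)=0$. Put $\varepsilon=(\ln(1/t))^{-1/(n+3)}$. For small $t$ we have $\sqrt t\le\varepsilon\le1$.

Let $c_1$ be $7^{-n}$ times the volume of the unit ball in $\mathbb R^{n-1}$. Let $H$ be the set of $a$ such that $|F^{-1}(B_s(a))|\ge c_1s^n/\varepsilon$ for some $s>0$. The maximal inequality gives $|H|\le C\varepsilon$.

Take $a\in G(F,t)\setminus H$, with $z$ and $r$ as in (3). We claim that for every $s\in[\sqrt t\,r,\,r/2]$ and every affine map $A$,
$$\max_{B_s(z)}\|F-A\|>\varepsilon s.\tag{13}$$
Suppose not. Then $\|A(z)-a\|\le\varepsilon s+tr\le2\varepsilon s$, and there are two cases.

If the least singular value of $A'$ is at least $3\varepsilon$, then
$$y\mapsto y-(A')^{-1}(F(y)-a)=z-(A')^{-1}\big(F(y)-A(y)+A(z)-a\big)$$
maps $B_s(z)$ into itself. Brouwer's theorem gives $a\in F(B_s(z))$, contrary to (3).

Otherwise $\|A'e\|<3\varepsilon$ for some unit vector $e$. Then $\|F-a\|\le6\varepsilon s$ on the segment from $z$ to $z+se$, and $\|F-a\|\le7\varepsilon s$ on the cylinder of radius $\varepsilon s$ around it. This cylinder has volume $c_1(7\varepsilon s)^n/\varepsilon$, contrary to $a\notin H$. This proves (13).

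Multiply $F$ by a fixed cutoff equal to 1 on $B_4$ and supported in $B_5$, and let $\beta$ refer to the resulting map. Let $y\in B_{tr}(z)$ and let $s$ be as in (13). Then $B_{2s}(z)\subset B_{3s}(y)\subset B_4$.

Let $A$ be the affine map defining $\beta(y,3s)$. Since $A-F(y)$ is an orthogonal projection of $F-F(y)$ in $L^2(B_{3s}(y))$, we have $\|A'\|\le C$. By (13), $\|F-A\|\ge\varepsilon s/2$ on a ball of radius $c\varepsilon s$ inside $B_{2s}(z)$. Hence $\beta(y,3s)^2\ge c\varepsilon^{n+2}$, and
$$\int_0^\infty\beta(y,s)^2\,\frac{ds}s\ge c\,\varepsilon^{n+2}\ln(1/t)=c/\varepsilon.$$
By (6) and Chebyshev's inequality, all the balls $B_{tr}(z)$ arising in this way lie in one set of measure at most $C\varepsilon$.

Finally, apply Vitali's lemma to the balls $B_{2tr}(a)$, $a\in G(F,t)\setminus H$. It gives disjoint balls $B_{2tr_j}(a_j)$ whose five-fold dilates cover $G(F,t)\setminus H$. Since $F(B_{tr_j}(z_j))\subset B_{2tr_j}(a_j)$, the balls $B_{tr_j}(z_j)$ are disjoint too. Therefore
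$$|G(F,t)\setminus H|\le10^n\sum_j|B_{tr_j}(z_j)|\le C\varepsilon.\qquad∎$$

### 4.5. Proof of Proposition 3

**(a)** Take $h'(u)=u^2/25$. The function $h'+q$ vanishes at 0 and is positive for $|u|>1/2$. So its minimum $M$ over $[-5,5]$ is attained in $[-1,1]$, and $(M-t,M)\subset G(h'+q,t)$.

**(b)** Fix a natural number $l$ and a smooth function $\zeta$ supported in $(-1,1)$ with $0\le\zeta\le\zeta(0)=1$. For each point $p=(2i+1)2^{-j}\in(0,1)$ with $1\le j\le l$, put $r_p=2^{-j}$. Define
$$F(u)=u-\tfrac23\sum_p r_p\,\zeta\big(2^{l+3}(u-p)\big).$$
The terms of the sum have disjoint supports.

Consider the interval $|u-p|\le r_p/4$. If it meets the support of a term with $p'\ne p$, then $|p'-p|<r_p$, and so $r_{p'}\le r_p/2$. Thus on this interval, outside the support of the $p$-th term,
$$F(u)\ge p-\tfrac14r_p-\tfrac13r_p>p-\tfrac23r_p=F(p).$$
The minimum $M_p$ of $F$ over the interval is therefore attained within $2^{-l-3}\le r_p/8$ of $p$, and $0\le F(p)-M_p\le2^{-l-3}$. Using (3) with $r=r_p/8$, we get
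$$(M_p-\tau r_p/8,\;M_p)\subset G(F,\tau)\qquad\forall\tau>0.$$

The numbers $3F(p)=(6i+1)2^{-j}$ are distinct multiples of $2^{-l}$. Since $\frac18+\frac1{16}<\frac13$, the intervals above are disjoint for $\tau\le2^{-l}$. Their total length is $l\tau/16$.

Take $h'=c4^{-l}F$, with $c$ so small that the inequalities of $\mathcal F_1$ hold on $B_5$. By (4), $|G(h',t)|\ge lt/16$ whenever $t\le c8^{-l}$. The largest such $l$ gives (b).

**(c)** We first construct a function whose gradient is constant on more than $N^2$ small discs. The gradient reaches these constant values only through thin vertical strips. We then place a reduced copy of the function in each disc and iterate.

*The building block.* Fix smooth functions $\chi,\psi$ on $\mathbb R$ such that $\chi=1$ on $[-1,1]$, $\operatorname{supp}\chi\subset(-2,2)$, $\psi(y)=y$ on $[-\frac14,\frac14]$ and $\operatorname{supp}\psi\subset(-\frac12,\frac12)$. For an even $N\ge2$ and $0<\tau\le\frac12$ put
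$$A(y)=y-\frac1N\sum_{j\in\mathbb Z}\psi(Ny-j),\qquad\Psi(y)=\frac\tau N\sum_{|j|\le N/2}\psi\Big(\frac{Ny-j}{\tau}\Big).$$
Thus $A(y)=j/N$ for $|Ny-j|\le\frac14$. On $\mathbb R^2$ define
$$\phi(x,y)=\chi(x/2)\,\chi(y)\,x\,(3+A(y))+\chi(x)\,(K+A(x))\,\Psi(y).$$
This function is supported in the interior of $B_5$. The gradient of the first summand is bounded uniformly in $N$. We fix $K$ so that its norm is at most $K-3$.

Near any point in the support of the second summand, the first summand equals $x(3+j/N)$ for some integer $j$. Hence there is a constant $C_1\ge K+6$, independent of $N$ and $\tau$, such that $\|\phi'\|\le C_1$ everywhere and $\rho(\phi_x,\mathbb Z/N)\le C_1\tau/N$ on that support. Put
$$\tau=\frac1{10C_1^2},\qquad\varepsilon=\frac1{10C_1N},\qquad\delta=\frac{\tau}{20N}=\frac{\varepsilon}{20C_1}.$$
The function $\phi$ then has the following properties.

1. At every point, either $\|\phi'\|\le K-3$ or $\rho(\phi_x,\mathbb Z/N)\le\varepsilon$.
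2. For $p=[i/N,j/N]$ with $|i|,|j|\le N/2$, the discs $D_p=B_{5\delta}(p)\subset B_1$ are disjoint, and $\phi'=b_p:=[3+j/N,\,K+i/N]$ on $D_p$.
3. $\|\phi''\|\le CN$ and $\|\phi'''\|\le CN^2$.

*The iteration.* Put $h_0=0$ and
$$h_{l+1}(u)=\phi(u)+\varepsilon\delta\sum_p h_l\big((u-p)/\delta\big),\qquad u\in\mathbb R^2.$$
Each $h_l$ is smooth and supported in the interior of $B_5$, and the $p$-th term of the sum is supported in $D_p$. Since $\varepsilon/\delta\le C$ and $\varepsilon/\delta^2\le CN$, induction gives
$$\|h_l'\|\le2C_1,\qquad\|h_l''\|\le C^lN,\qquad\|h_l'''\|\le C^lN^{l+1}.\tag{14}$$

Call a map $q:B_5\to\mathbb R^2$ *admissible* if it is $\frac{\varepsilon}{20}$-Lipschitz and $q(0)=0$. Such a map satisfies $\|q\|\le\varepsilon/4$. Let $W$ be the square $\{b:|b_1-3|\le1,\ |b_2-K|\le1\}$, and put
$$E_l(q)=\big\{b\in W:\ b\notin(h_l'+q)(B_5),\ \ \rho\big(b,(h_l'+q)(B_1)\big)<C_1\varepsilon^l\big\}.$$
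We claim that for all admissible $q$,
$$|E_l(q)|\ge(N\varepsilon)^{2l}=(10C_1)^{-2l}.\tag{15}$$

For $l=0$ we have $E_0(q)=W$. For the induction step put
$$T_p(b)=b_p+q(p)+\varepsilon b,\qquad q_p(u)=\big(q(p+\delta u)-q(p)\big)/\varepsilon.$$
The map $q_p$ is admissible because $\delta\le\varepsilon$. By property 2,
$$(h_{l+1}'+q)(p+\delta u)=T_p\big((h_l'+q_p)(u)\big),\qquad u\in B_5.\tag{16}$$

Both $T_p(W)$ and $(h_{l+1}'+q)(D_p)$ lie within $3C_1\varepsilon=0.3/N$ of $b_p$, and the points $b_p$ are $1/N$-separated. So the squares $T_p(W)$ are disjoint and lie in $W$, and $T_p(W)$ misses the image of every disc other than $D_p$.

Outside the discs, $h_{l+1}'+q=\phi'+q$. By property 1, each value of this map either has norm less than $K-1$, and so lies outside $W$, or has its first coordinate within $5\varepsilon/4$ of $\mathbb Z/N$. The first coordinate of any point of $T_p(W)$ is at distance at least $7\varepsilon/4$ from $\mathbb Z/N$. Thus $T_p(W)$ misses the whole image of $B_5\setminus D_p$.

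Together with (16), this shows that $E_{l+1}(q)$ contains the disjoint sets $T_p(E_l(q_p))$. There are more than $N^2$ of them, and each $T_p$ multiplies areas by $\varepsilon^2$. This proves (15).

*Choice of parameters.* Let $l\ge1$, $N=2^l$ and $\Delta=N^{-l}=2^{-l^2}$. Since $C_1\varepsilon^l\le\Delta$, definition (3) with $r=1$ gives $E_l(q)\subset G(h_l'+q,\Delta)$.

By (14) there is a constant $C_2$ such that $\|h_l'\|,\|h_l''\|\le e^{C_2l}$ and
$$\|h_l''(u)-h_l''(v)\|\le e^{C_2l}\min\{2,\|u-v\|/\Delta\}\le2e^{C_2l}\Delta^{-\alpha}\|u-v\|^\alpha.$$
So $h=sh_l$, with $s=\frac12e^{-C_2l}\Delta^\alpha$, satisfies the inequalities of $\mathcal F_\alpha$. By (4) and (15), it has the properties required in Lemma 2 for every $t\ge\Delta^{1+\alpha}$, with
$$L=s\varepsilon/20\ge e^{-Cl}\Delta^\alpha,\qquad V=s^2(10C_1)^{-2l}\ge e^{-Cl}\Delta^{2\alpha}.$$
Given $t$, take the least $l$ with $\Delta^{1+\alpha}\le t$. Then $l\le C\sqrt{\ln(1/t)}$ and $\Delta\ge4^{-l}t^{1/(1+\alpha)}$. This gives (c). ∎

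### 4.6. Proof of Theorems 1–3 and Corollary 1

*Proof of the theorems.* The upper estimates in Theorems 1 and 2 follow from Lemma 1 and Proposition 1, with $\kappa=0$ in general and $\kappa=1$ for spherical $S$. The upper estimate in Theorem 3 follows from Lemma 1 and Proposition 2.

For the lower estimates we combine Lemma 2 with Proposition 3. Part (a) gives $\Phi_\alpha(t)\ge ct$ on every manifold. Part (b) gives $\Phi_1(t)\ge ct\ln(1/t)$ if there is a flat piece. For $d\ge2$, part (c) gives $\Phi_\alpha(t)\ge\omega(t)\,t^{2\alpha/(1+\alpha)}$ if there is a flat piece, and
$$\Phi_\alpha(t)\ge\omega(t)\,t^{(2+m)\alpha/(1+\alpha)}$$
on every manifold. Taking $m=1$ completes Theorem 2, and taking $\alpha=0$ completes Theorem 3. ∎

*Proof of Corollary 1.* By Theorem 1, the estimate for $\mu$ fails with probability at most $\delta/2$ if $c$ is small.

Let $s$ be small, and suppose that for some $x\in\Omega_a$ the matrix (7) sends a unit vector $[\xi,\eta]$ to a vector of norm at most $s$. Define $j$, $z$ and $J$ as in Section 4.1, so that $a=KF_j(z)$. Since $\|g'\xi\|\le s$, there is $\xi'$ with $\|\xi-J\xi'\|\le Cs$. The vector $[\xi',\eta/\Lambda]$ has norm at least $c$, and by (8) its image under $F_j'(z)$ has norm at most $Cs$.

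Hence $a\in KF_j(Z_j)$, where $Z_j=\{z\in B_1:\sigma_1(z)\le Cs\}$ and the singular values refer to $F_j'$. The area formula and (5) give
$$|F_j(Z_j)|\le\int_{Z_j}|\det F_j'|\le Cs^{1+\kappa}.$$
For $s=c\,\delta^{1/(1+\kappa)}$, such vectors $a$ have probability at most $\delta/2$. For all other $a$ the problem is nondegenerate and $\Gamma\le1/s$. ∎
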